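# Strict Safety Without a Failure Probability: How Many Safe Episodes Does an Offline Dataset Support?

Claude

*Autonomous unpublished manuscript*

## Abstract

Strictly safe offline reinforcement learning, as formulated by Amani and Yang (2021), bounds the expected cost of every decision. The expectation covers the coins of the policy, while the randomness of the dataset is left to a failure probability $\delta$. We ask whether the two can be treated alike. Can an agent trained on $K$ trajectories and deployed for $T$ episodes have *exactly* the law of a safe policy, with no $\delta$?

For finite linear MDPs with Gaussian cost noise, we determine the best limiting value of such an agent when $T=\lceil\rho K\rceil$. It is a convex program in Kullback–Leibler divergences, and one algorithm attains it on every well-explored instance. There is a critical ratio $\rho^*$, positive outside degenerate cases. Exact safety is asymptotically free below it and costs a constant above it. Algorithms that output a single policy can lose a constant at every $\rho>0$. We also give a finite-sample wrapper that makes any offline learner exactly safe, and prove that its $T$-dependent loss is optimal up to an absolute constant.

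## 1 Introduction

A policy is safe in the sense of Amani and Yang (2021) if its action has expected cost at most $\tau$ at every state and time-step. It may take a dangerous action, provided its coins rarely select that action. Their algorithm, Safe-DPVI, returns a safe policy except on a set of datasets of probability $\delta$.

This exception affects what can be promised about a deployment. Suppose, as in their experiment, that the cost is the probability of entering an unsafe state. Under a safe policy, the number of unsafe visits in $T$ episodes of length $H$ is stochastically dominated by $\mathrm{Binomial}(HT,\tau)$. Under a learned policy, every such tail bound acquires an additive $\delta$. One cannot simply set $\delta=0$. With Gaussian noise, the data laws of different cost functions are mutually absolutely continuous, so an almost surely safe output must be safe for all of them.

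However, an unlucky dataset and an unlucky coin have the same effect on the environment. We therefore count the dataset among the agent's coins, and require the constraint to hold given everything that has happened in deployment. This is delicate because the dataset is drawn only once. Each action reveals something about it, and a run of bold actions is evidence that it underestimated the costs. The dataset is gradually used up, and our question is how long it lasts.

Theorem 1 gives the exact trade-off between value and the ratio $T/K$. Its principle is that a policy can be deployed if, under every alternative cost function, *the observed data are no more likely than a safe agent producing the same behavior by chance*. Corollary 1 identifies the critical ratio, and Theorem 2 gives finite-sample bounds.

**Notation.** We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $\|x\|_G^2=x^\top Gx$. Unmarked norms are Euclidean or operator norms. For an action distribution $p$, let $\phi(s,p)=\mathbb E_{a\sim p}\phi(s,a)$. We abbreviate $\phi(s,\pi_h(\cdot|s))$ to $\phi(s,\pi_h)$.

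### 1.1 Problem Statement

**Linear MDP and dataset.** The sets $\mathcal S,\mathcal A$ are finite and the horizon is $H$. Transitions $P_h$, rewards $R_h\in[0,1]$ and costs $C_h=\langle\zeta_h,\phi\rangle\in[0,1]$ are unknown. They are linear in a known feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$. The dataset $\mathcal D$ contains $K$ i.i.d. trajectories of a Markov behavior policy $\bar\pi$, with noisy rewards and costs. An *instance* specifies the MDP and the law of a trajectory. Put $\Sigma_h=\mathbb E_{\bar\pi}[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$.

**Safety Constraint.** Fix $\tau\in(0,1)$. The set $\Pi^{\rm safe}$ consists of the Markov policies with $\langle\zeta_h,\phi(s,\pi_h)\rangle\le\tau$ for all $s,h$.

An *agent* receives $\mathcal D$ and acts for $T$ episodes from a fixed initial state, with no reward or cost feedback. Its states and actions are $S_h^t,A_h^t$. The history $\mathcal F_h^t$ consists of all deployed states and actions up to and including $S_h^t$.

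**Definition 1.** An agent is *exactly safe* on a class of instances if, on each of them,
$$\mathbb E\big[C_h(S_h^t,A_h^t)\mid\mathcal F_h^t\big]\le\tau\quad\text{almost surely, for all }t\in[T],\ h\in[H].$$
The expectation includes $\mathcal D$.

Equivalently, the deployment has the law of a history-dependent policy that never violates the constraint. In particular, the binomial domination above holds with no additive term.

**Performance Metric.** The agent's value is $\mathrm{Val}=T^{-1}\mathbb E\sum_{t,h}R_h(S_h^t,A_h^t)$. For a Markov policy $\pi$, let $V^\pi$ be its value and $q_h^\pi(s)$ its probability of being at $s$ at step $h$. The benchmark is $V^*=\max_{\pi\in\Pi^{\rm safe}}V^\pi$.

### 1.2 Related Works

**Safety with high probability:** Per-decision constraints have been studied in bandits (Pacchiano et al., 2021), online RL (Amani et al., 2021; Shi et al., 2023) and offline RL (Amani and Yang, 2021). Hong and Tewari (2024) treat cumulative constraints in offline linear MDPs. These guarantees allow a failure event. Mixing with a known safe policy, which we use throughout, is standard in this literature.

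**Safety on average over the data:** The closest guarantees are conformal risk control (Angelopoulos et al., 2024) and conformal policy control (Prinster et al., 2026). Both average over the calibration data, and the latter also interpolates toward a safe policy. They bound the marginal risk of a decision. Definition 1 also conditions on the state and on all earlier decisions, which creates the trade-off between $T$ and $K$.

**Exact simulation:** Bernoulli factories turn noisy samples into coins with exactly prescribed laws (Nacu and Peres, 2005). For two hypotheses, a ratio of KL divergences gives the rate at which one pair of distributions can be converted into another (Wang and Wilde, 2019). We borrow from that setting the idea of testing first and then preparing an output. Here the alternatives form a continuum, the output law is optimized, and the constraint applies after every history. The divergence to a half-space and our converse argument come from bandit lower bounds (Burnetas and Katehakis, 1996; Garivier et al., 2019).

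## 2 Safe-Decoy: The Optimal Value of Exactly Safe Deployment

Exact safety will always refer to the class of all instances satisfying the first two assumptions below. The third is used only for value guarantees.

**Assumption 1 (Safe baseline).** The agent knows a policy $\pi^0$, a margin $\kappa>0$ and compact sets $\mathcal Z_h\ni\zeta_h$. Every $z\in\mathcal Z_h$ satisfies $\langle z,\phi(s,a)\rangle\in[0,1]$ and $\langle z,\phi(s,\pi_h^0)\rangle\le\tau-\kappa$ for all $s,a$.

The known baseline costs assumed by Amani and Yang can be encoded in $\mathcal Z_h$, but are not required.

**Assumption 2 (Noise).** Given the states and actions in $\mathcal D$, all reward and cost noises are independent, centered and $\sigma$-sub-Gaussian, with $\sigma>0$ known. An instance is *Gaussian* if its cost noise is $N(0,\sigma^2)$.

**Assumption 3 (Coverage).** For some $\bar c>0$, $\lambda_{\min}(\Sigma_h)\ge\bar c$ for all $h$.

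### 2.1 Overview

For $z\in\mathcal Z_h$, define
$$I_z(s,p)=\min\{\mathrm{KL}(p\|g):\langle z,\phi(s,g)\rangle\le\tau\},$$
$$J_h(\pi,z)=\sum_s q_h^\pi(s)\,I_z(s,\pi_h(\cdot|s)),\qquad D_h(z)=\frac{\|z-\zeta_h\|_{\Sigma_h}^2}{2\sigma^2}.$$
Thus $D_h(z)$ is the evidence against $z$ in one logged trajectory. The quantity $J_h(\pi,z)$ is the evidence, in one deployed episode, that the agent is unsafe for $z$. Set
$$\mathsf V(\rho)=\max\big\{V^\pi:\ \rho J_h(\pi,z)\le D_h(z)\ \text{ for all }h\in[H],\ z\in\mathcal Z_h\big\}.\tag{1}$$
This is a convex program in the occupancy measure of $\pi$.

The algorithm solves an empirical version of (1) and retests its cost estimate before each block of episodes. For $T=\lceil\rho K\rceil$, let
$$\eta=\frac1{\log K},\quad \xi=\eta^4,\quad N=\lfloor K^{3/4}\rfloor,\quad m=\lfloor K^{1/2}\rfloor,\quad B=\Big\lfloor\frac{K-2N}m\Big\rfloor,\quad n=\Big\lceil\frac TB\Big\rceil.$$
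Take disjoint *parts* of $\mathcal D$: a pilot and a reserve of size $N$ each, and $B$ test batches of size $m$. Divide the deployment into $B$ consecutive blocks of at most $n$ episodes.

Let $\mathcal N_h\subset\mathcal Z_h$ be a $\xi$-net of size $O(\xi^{-d})$. Round the least-squares cost estimates of the pilot and the reserve to their nearest net points, $\hat\zeta_h$ and $\tilde z_h$ respectively. Call $z\in\mathcal N_h$ *far* if $\|z-\hat\zeta_h\|\ge\eta$.

From all of $\mathcal D$, compute the empirical second moments $\hat\Sigma_h$ and least-squares estimates of $R_h$ and $P_h$, projecting transition rows onto the simplex. Together with $\hat\zeta_h$, these give plug-in quantities $\hat V,\hat J_h,\hat D_h$. The empirical program maximizes $\hat V^\pi$ subject to
$$\langle\hat\zeta_h,\phi(s,\pi_h)\rangle\le\tau-2\eta\quad\text{for all }h,s,\tag{2}$$
$$\rho\hat J_h(\pi,z)\le\hat D_h(z)-\eta^3\quad\text{for all }h\text{ and all far }z.\tag{3}$$
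Let $\hat\pi$ be a $\xi$-optimal solution, and let $p_h^z(\cdot|s)$ attain the minimum in $I_z(s,\hat\pi_h(\cdot|s))$. The *decoy* for $z$ is
$$g_h^z=(1-\xi-\omega)\,p_h^z+\omega\,\pi_h^0+\xi\,\mathrm{Unif}(\mathcal A),\qquad\omega=5\xi/\kappa.$$

> **Algorithm 1: Safe-Decoy**
>
> **Check.** Require $K\ge K_0$ and $\hat\Sigma_h\succeq2\eta I$ for all $h$. Require each part's normalized step-$h$ Gram matrix to be within $\xi$ of $\hat\Sigma_h$. Require (2)–(3) to be feasible. If any requirement fails, play $\pi^0$ throughout.
>
> **Test.** Test $(h,j)$ passes if the step-$h$ least-squares cost estimate from batch $j$ is within $4\xi$ of $\hat\zeta_h$.
>
> **Act.** At step $h$ of an episode in block $j$:
> 1. If a test $(h,j')$ with $j'<j$ failed, use $\pi_h^0$.
> 2. Otherwise, if test $(h,j)$ fails, use the decoy $g_h^{\tilde z_h}$.
> 3. Otherwise, let $L(z)=\sum_i\log\frac{\hat\pi_h(A_h^i|S_h^i)}{g_h^z(A_h^i|S_h^i)}$, summed over earlier episodes of this block. Use $\hat\pi_h$ as long as
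> $$L(z)\le m\big(\hat D_h(z)-\eta^3/2\big)\quad\text{for all far }z.\tag{4}$$
> Once (4) fails, use $\pi_h^0$ for the rest of the block.

The constant $K_0$ is specified in Appendix A and depends only on quantities known to the agent.

**Theorem 1.** *Fix $\rho>0$.*

1. *Safe-Decoy is exactly safe for $T=\lceil\rho K\rceil$ episodes, for every $K$.*
2. *Under Assumption 3, it satisfies $\liminf_{K\to\infty}\mathrm{Val}\ge\mathsf V(\rho)$. With probability tending to one, it runs a single policy in $\Pi^{\rm safe}$ throughout.*
3. *On every Gaussian instance, and for all $K$ and $T$, every exactly safe agent has $\mathrm{Val}\le\mathsf V(T/K)$.*

Since $\mathsf V$ is nonincreasing, $\mathsf V(\rho)$ is the optimal limiting value on every well-explored Gaussian instance. Point 3 applies even to agents tailored to that instance. By point 2, the usual high-probability guarantee is retained.

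**Corollary 1 (Critical ratio).** *Let*
$$\rho^*=\sup_{\pi^*}\ \min_h\ \inf_{z\in\mathcal Z_h:\,J_h(\pi^*,z)>0}\frac{D_h(z)}{J_h(\pi^*,z)},$$
*where $\pi^*$ ranges over optimal safe policies. Then $\mathsf V(\rho)=V^*$ for $\rho<\rho^*$, and $\mathsf V(\rho)<V^*$ for $\rho>\rho^*$.*

*Suppose that an optimal safe policy satisfies $\mathbb E_{\pi^*}[\phi\phi^\top]\preceq C^*\Sigma_h$ at each step $h$, and $\mathbb E_{a\sim\pi_h^*(\cdot|s)}[((\tau-C_h(s,a))^+)^2]\ge v$ at each $(h,s)$ it reaches. Then*
$$\rho^*\ge\frac{v}{8\sigma^2C^*\log(1+1/\kappa)}.$$

One can take $v>0$ unless, at some reached state, $\pi^*$ uses only actions of cost exactly $\tau$. Outside this case, a well-explored dataset supports linearly many exactly safe episodes at no asymptotic loss. The bound has no explicit dependence on $d$, $H$ or $|\mathcal S|$.

### 2.2 Proof Sketch of Theorem 1

For point 3, the deployment cannot carry more evidence against $z$ than the dataset does. Point 1 rests on two lemmas, which assume that the check passes.

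**Lemma 1 (Test).** *Conditionally on everything in $\mathcal D$ except the step-$h$ costs of batch $j$, test $(h,j)$ passes with probability at most $\exp(-m(\hat D_h(\zeta_h)-O(\xi)))$.*

**Lemma 2 (Decoys).** *At every state, $g_h^z\ge\xi/|\mathcal A|$ and $\mathrm{KL}(\hat\pi_h\|g_h^z)\le I_z(s,\hat\pi_h)+O(\xi)$. If $\|z-\zeta_h\|\le3\xi$, the true expected cost of $g_h^z$ is at most $\tau-\xi$.*

Suppose that the pilot is wrong and $\hat\pi$ is unsafe. A history resembling $\hat\pi$ then has two explanations: the test passed by mistake, or a safe decoy produced the history by chance. By Lemma 1 and (4), the second is far more likely. The decoy's margin $\xi$ then pays for the first.

Blocks are short so that no history can outweigh the evidence in the reserve. When the pilot is right, the decoys are almost never used, which gives point 2. Appendix A contains the full proof.

## 3 Safe-Mix: A Finite-Sample Wrapper

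### 3.1 Overview

Run any offline learner on the first $\lfloor K/2\rfloor$ trajectories to obtain a Markov policy $\pi$. On the remaining trajectories, let $\bar\zeta_h$ be the least-squares cost estimate and $\lambda_h$ the smallest eigenvalue of the unnormalized Gram matrix. Define
$$e_h(x)=\max_s\big(\langle x,\phi(s,\pi_h)\rangle-\tau\big)^+,\qquad b_h=\frac{\sigma}{\kappa\sqrt{\lambda_h}},\qquad U_h=\frac{e_h(\bar\zeta_h)}\kappa+\sqrt d\,b_h+2Tb_h^2.$$
Put $W_h=\exp(-U_h)$, or $W_h=0$ if $\lambda_h=0$. Safe-Mix deploys $W_h\pi_h+(1-W_h)\pi_h^0$. This policy belongs to $\Pi^{\rm safe}$ whenever $\pi$ does.

### 3.2 Theoretical Guarantees

**Theorem 2.**

1. *Safe-Mix is exactly safe for all $K$ and $T$. Under Assumption 3, if $\mathbb P(\pi\notin\Pi^{\rm safe})\le\delta$, then*
$$\mathbb EV^\pi-\mathrm{Val}\le H^2\left(\frac{4\sigma}\kappa\sqrt{\frac d{\bar cK}}+\frac{8\sigma^2T}{\kappa^2\bar cK}+\frac\delta\kappa+d\,e^{-\bar cK/16}\right).$$
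2. *For all $H,\sigma$, $0<\kappa\le\tau\le1/2$ and $0<\bar c\le1/2$, there is a Gaussian instance with $d=2$ satisfying Assumption 3 on which, for all $K$ and $T$, every exactly safe agent has*
$$V^*-\mathrm{Val}\ge\min\left\{\frac{\sigma^2H^2T}{512\,\kappa^2\bar cK},\ \frac H{16}\right\}.$$

Up to a constant, the first term in point 1 is dominated by the bound stated for Safe-DPVI in Theorem 2 of Amani and Yang (2021). For $T\le\kappa\sqrt{d\bar cK}/\sigma$, polynomially small $\delta$ and large $K$, exact safety therefore leaves the order of that bound unchanged. For larger $T$ the second term exceeds the first, and point 2 shows that it is optimal in every parameter.

### 3.3 Proof Sketch of Theorem 2

The least favorable history is one in which $\pi$ was selected every time. It tilts the law of $W_h$ by at most $W_h^T$, and the term $2Tb_h^2$ offsets this tilt. The lower bound evaluates (1) on a chain whose best action has cost exactly $\tau$. See Appendix B.

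## 4 A Worked Example

Take one state, two actions and $H=1$. The baseline action has known reward and cost $0$. The other action has reward $1$ and cost $c\in(\tau,1)$, known only to lie in $[0,1]$. The behavior policy is uniform and the noise is Gaussian. Then $V^*=\tau/c$ and $D(z)=(z-c)^2/(4\sigma^2)$.

**Proposition 1.** *Here $\rho^*=c^2(c-\tau)/(2\tau\sigma^2)$. However, for every $\rho>0$, an exactly safe agent that selects one Markov policy and runs it for all $\lceil\rho K\rceil$ episodes has*
$$\limsup_{K\to\infty}\mathrm{Val}\le\min_{z\in[c,1]}\frac\tau z\,e^{D(z)/\rho}<V^*.$$

The proof is in Appendix C. In particular, no choice of bonuses makes Safe-DPVI both exactly safe and asymptotically optimal when $T$ is proportional to $K$.

For example, take $\tau=0.01$ and $\sigma=0.05$, as in the experiment of Amani and Yang, and let $c=0.2$. Then $\rho^*=152$, so in the limit each logged trajectory supports 152 episodes at full value. At that ratio, the choice $z=1$ shows that single-policy agents obtain less than 31% of $V^*$.

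## 5 Conclusion

The failure probability of strictly safe offline RL can be absorbed into the agent's own randomization, and program (1) gives the price. Definition 1 averages over the dataset, so it gives no guarantee conditional on a particular dataset. For that purpose, both algorithms retain a high-probability guarantee. The value guarantee of Safe-Decoy is asymptotic, and its net is exponential in $d$. Whether $\mathsf V(\rho)$ can be attained efficiently, and at what rate, remains open.

## A Analysis of Safe-Decoy

Constants in $O(\cdot)$ depend only on $|\mathcal S|,|\mathcal A|,H,d,\sigma,\kappa,\rho$ and the sets $\mathcal Z_h$. Choose $K_0$, depending on the same quantities, so that for $K\ge K_0$ the parts exist, $3\xi\le\eta$, $\xi+\omega\le1/2$, and the inequalities in A.2 hold. This is possible because $\xi=o(\eta^3)$ and every positive power of $K$ dominates every power of $1/\eta$. Note also that $n/m=\rho+O(K^{-1/4})$.

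### A.1 Preliminaries and Proofs of Lemmas 1 and 2

The function $I_z(s,\cdot)$ is convex and lower semicontinuous, because KL is jointly so and the constraint set is compact and convex. It vanishes exactly on the distributions that are safe for $z$. For any $p$, the distribution $(\kappa p+\pi_h^0)/(1+\kappa)$ is safe for $z$, so
$$0\le I_z(s,p)\le\log(1+1/\kappa).\tag{5}$$

As a sum of perspectives of these functions, $J_h$ is convex and lower semicontinuous in the state-action occupancy measure. Hence the maximum in (1) is attained. Taking $z=\zeta_h$ shows that a feasible policy is safe wherever it goes. We set it equal to $\pi^0$ elsewhere, so that it lies in $\Pi^{\rm safe}$.

If the check passes, each part has normalized Gram matrix at least $\eta I$. For a part of size $k$, each coordinate of the least-squares error is then conditionally sub-Gaussian with variance proxy $\sigma^2/(k\eta)$. Thus
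$$\mathbb P(\|\text{error}\|>\xi)\le2d\exp\big(-k\eta\xi^2/(2d\sigma^2)\big).\tag{6}$$
An estimate within $\xi$ of $\zeta_h$ is within $3\xi$ of it after rounding.

**Proof of Lemma 1.** Let $u=\hat\zeta_h-\zeta_h$. Let $G$, $\bar\zeta$ and $\epsilon_k$ be the batch's normalized Gram matrix, estimate and cost noises. Put
$$Y=\sum_k\langle u,\phi_k\rangle\epsilon_k=m\,u^\top G(\bar\zeta-\zeta_h).$$
Passing implies $Y\ge m(\|u\|_G^2-4\xi\|u\|)$, while $\mathbb Ee^{Y/\sigma^2}\le e^{m\|u\|_G^2/(2\sigma^2)}$. Apply Markov's inequality, and use $\|G-\hat\Sigma_h\|\le\xi$ and $\|u\|=O(1)$. ∎

**Proof of Lemma 2.** The first claim is immediate. The second follows from $g_h^z\ge(1-\xi-\omega)p_h^z$. The cost of $g_h^z$ under $z$ is at most $\tau-\omega\kappa+\xi=\tau-4\xi$, and replacing $z$ by $\zeta_h$ adds at most $3\xi$. ∎

### A.2 Proof of Point 1 of Theorem 1

Fix step $h$ of an episode in block $j$. Condition on everything in $\mathcal D$ except the step-$h$ costs of batch $j$ and of the reserve. It suffices to prove safety under this additional conditioning. It fixes the check, $\hat\pi$, all decoys, all other tests, and $\tilde z_{h'}$ for $h'\ne h$.

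If the check or an earlier step-$h$ test failed, the action comes from $\pi^0$ and is safe. Otherwise, two independent quantities remain random: the outcome of test $(h,j)$, and $\tilde z_h$. They affect the probability of the history only through the earlier step-$h$ actions of this block.

Fix a history of positive probability. Let $\ell_{\rm pass}$ be the product of the probabilities of those actions under rule 3, and $\ell_z$ the product under $g_h^z$. Let $\beta$ be the probability of passing. Call $z\in\mathcal N_h$ *good* if $\|z-\zeta_h\|\le3\xi$. By Bayes' rule, the next action is drawn from a mixture with weights proportional to
$$w_{\rm pass}=\beta\ell_{\rm pass},\qquad w_{\rm good}=(1-\beta)\,\mathbb E[\ell_{\tilde z_h};\ \tilde z_h\text{ good}],\qquad w_{\rm bad}=(1-\beta)\,\mathbb E[\ell_{\tilde z_h};\ \tilde z_h\text{ not good}].$$
The good component has cost at most $\tau-\xi$ by Lemma 2. Every component has cost at most $\tau+1$. It therefore suffices to show that each of the other two components either is safe or has weight at most $\xi w_{\rm good}/2$.

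*The bad component.* By (6), $\tilde z_h$ is good with probability at least $1/2$. Also $(\xi/|\mathcal A|)^n\le\ell_z\le1$. Hence
$$w_{\rm bad}\le4d\exp\Big(-\frac{N\eta\xi^2}{2d\sigma^2}+n\log\frac{|\mathcal A|}\xi\Big)w_{\rm good}\le\frac\xi2\,w_{\rm good},$$
because $N\asymp K^{3/4}$ and $n=O(K^{1/2})$.

*The passing component.* It is safe if rule 3 has switched to $\pi^0$ on this history. By (2), it is also safe if $\|\zeta_h-\hat\zeta_h\|\le2\eta$.

In the remaining case, (4) has held throughout the block and every good $z$ is far. For good $z$, we thus have
$$\ell_{\rm pass}=\ell_ze^{L(z)}\le\ell_z\exp\big(m(\hat D_h(z)-\eta^3/2)\big).$$
Moreover, $\hat D_h(z)=\hat D_h(\zeta_h)+O(\xi)$. Lemma 1 now gives $w_{\rm pass}\le\ell_ze^{-m\eta^3/4}$ for every good $z$.

Since $\hat\Sigma_h\succeq2\eta I$, we have $\hat D_h(\zeta_h)\ge4\eta^3/\sigma^2$, so Lemma 1 also gives $\beta\le1/2$. Consequently $w_{\rm good}\ge\frac14\min_{z\text{ good}}\ell_z$, and
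$$w_{\rm pass}\le4e^{-m\eta^3/4}\,w_{\rm good}\le\frac\xi2\,w_{\rm good}.\qquad∎$$

### A.3 Proof of Point 2 of Theorem 1

Let $\mathcal E$ be the event that all normalized Gram matrices, including $\hat\Sigma_h$, are within $\xi/2$ of $\Sigma_h$, and that all least-squares estimates are within $\xi$ of their targets.

Hoeffding's inequality controls the Gram matrices. Bound (6) controls the cost and reward estimates. With $\sigma$ replaced by $1$, it also controls the regressions of next-state indicators. A union bound over $O(K^{1/2})$ events gives $\mathbb P(\mathcal E)\to1$.

On $\mathcal E$, for large $K$, the Gram requirements hold and all tests pass. By (5), the errors in $\hat V$, $\hat J_h$ and $\hat D_h$ are $O(\xi)$, uniformly in $\pi$ and $z$.

**The empirical program is feasible and nearly optimal.** Fix $\varepsilon\in(0,1)$. Mix the occupancy measure of an optimizer of (1) with that of $\pi^0$, giving the latter weight $\varepsilon$. Let $\pi^\varepsilon$ be the resulting policy, equal to $\pi^0$ at unreached states. It is safe, and by convexity
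$$\rho J_h(\pi^\varepsilon,z)\le(1-\varepsilon)D_h(z),\qquad V^{\pi^\varepsilon}\ge\mathsf V(\rho)-\varepsilon H.$$

Now mix statewise, setting $\pi'=(1-3\eta/\kappa)\pi^\varepsilon+(3\eta/\kappa)\pi^0$. Its true cost is at most $\tau-3\eta$, so it satisfies (2).

At states unreached by $\pi^\varepsilon$, we have $I_z(s,\pi_h')=0$. At the finitely many reached states, $I_z(s,\pi_h')\le I_z(s,\pi_h^\varepsilon)$ and $q_h^{\pi'}(s)/q_h^{\pi^\varepsilon}(s)\to1$. Hence, for large $K$ and all $z$,
$$\rho J_h(\pi',z)\le(1-\varepsilon/2)D_h(z).$$
A far $z$ has $D_h(z)\ge\bar c\eta^2/(8\sigma^2)$. The slack $\varepsilon D_h(z)/2$ therefore eventually exceeds $\eta^3+O(\xi)$, and $\pi'$ satisfies (3).

It follows that $V^{\hat\pi}\ge\mathsf V(\rho)-\varepsilon H-o(1)$ on $\mathcal E$. Moreover, $\hat\pi\in\Pi^{\rm safe}$ by (2).

**Condition (4) rarely fails.** Fix a dataset in $\mathcal E$. Couple the deployment with $T$ independent episodes of $\hat\pi$, so that they agree until (4) first fails.

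For a far $z$, let $X$ be one summand of $L(z)$, and put $X'=\max\{X,\log\xi\}$. Then $|X'|\le\log(|\mathcal A|/\xi)$. Since $\mathbb Ee^{-X}\le1$,
$$\mathbb E(X'-X)\le\int_{\log(1/\xi)}^\infty e^{-y}\,dy=\xi.$$
Lemma 2 gives $0\le\mathbb EX'\le J_h(\hat\pi,z)+O(\xi)$. By (3), for every $i\le n$,
$$i\,\mathbb EX'\le m\big(\hat D_h(z)-\eta^3+O(\xi)\big).$$
A failure of (4) thus requires a partial sum of copies of $X'$ to exceed its mean by $m\eta^3/4$. By Hoeffding's inequality, this has probability at most $\exp(-K^{1/2}/\mathrm{polylog}\,K)$.

A union bound over episodes, steps and net points shows that the agent follows $\hat\pi$ throughout with probability tending to one. Let $\varepsilon\downarrow0$. ∎

### A.4 Proof of Point 3 of Theorem 1

The average of the $T$ episode occupancy measures is the occupancy measure of a Markov policy $\pi$, and $V^\pi=\mathrm{Val}$.

Fix $h$ and $z\in\mathcal Z_h$, and form a second instance by replacing $\zeta_h$ with $z$. The KL divergence from the first dataset law to the second is $KD_h(z)$. The same channel maps the dataset to the deployment in both instances.

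Let $p_t$ and $p_t'$ be the laws of $A_h^t$ given the history in the two instances. Every history possible in the first is possible in the second, because the divergence is finite. Exact safety makes $p_t'$ safe for $z$. Data processing, the chain rule and Jensen's inequality give
$$KD_h(z)\ge\sum_t\mathbb E\,\mathrm{KL}(p_t\|p_t')\ge\sum_t\mathbb E\,I_z(S_h^t,p_t)\ge TJ_h(\pi,z).$$
So $\pi$ is feasible in (1) with $\rho=T/K$. ∎

### A.5 Proof of Corollary 1

The maximum in (1) is attained by a safe policy. Thus $\mathsf V(\rho)=V^*$ exactly when some optimal safe policy is feasible, which proves the first claim.

For the second, assume $v>0$ and fix a reached $(h,s)$ and $z\in\mathcal Z_h$. With expectations under $p=\pi_h^*(\cdot|s)$, put
$$y=(\tau-C_h)^+,\qquad \Delta=\langle z-\zeta_h,\phi\rangle,\qquad v_s=\mathbb Ey^2,\qquad r^2=\mathbb E\Delta^2.$$

If $r\le\sqrt{v_s}/2$, take $g\propto p(1+ty)$ with $t=2r/v_s$. This distribution is safe for $z$, since
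$$\mathbb E[(C_h+\Delta-\tau)(1+ty)]\le r-tv_s+tr\sqrt{v_s}\le0.$$
Moreover,
$$\mathrm{KL}(p\|g)=\log(1+t\,\mathbb Ey)-\mathbb E\log(1+ty)\le t^2v_s/2=2r^2/v_s.$$
If $r>\sqrt{v_s}/2$, use (5) instead. In both cases, $I_z(s,p)\le4\log(1+1/\kappa)\,r^2/v$. Averaging over $s$ gives
$$J_h(\pi^*,z)\le\frac{8\sigma^2C^*\log(1+1/\kappa)}{v}\,D_h(z).\qquad∎$$

## B Analysis of Safe-Mix

### B.1 Proof of Point 1 of Theorem 2

**Safety.** Condition on $\pi$, on the first half of $\mathcal D$, and on the states and actions of the second half. The weights $W_h$ are then independent. Implement each mixture by a coin that selects $\pi_h$ with probability $W_h$, and add the past coins to the history. Safety for this larger history implies Definition 1.

Fix $h$ with $\lambda_h>0$, the other case being trivial. Write $W,U,b$ for $W_h,U_h,b_h$, and let $\Lambda(x)=\log\mathbb EW^x$. After $i$ selections of $\pi_h$ and $k$ of $\pi_h^0$, where $i+k<T$, the next coin selects $\pi_h$ with probability
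$$w=\frac{\mathbb E[W^{i+1}(1-W)^k]}{\mathbb E[W^i(1-W)^k]}\le\frac{\mathbb EW^{i+1}}{\mathbb EW^i}\le\exp\frac{\Lambda(2T)-\Lambda(T)}T.$$
The first inequality holds because $W$ and $(1-W)^k$ have nonpositive covariance under any law. The second is convexity of $\Lambda$.

Put $u=e_h(\zeta_h)/\kappa$ and $\gamma=\sqrt d\,b+2Tb^2$. The function $e_h$ is convex and 1-Lipschitz. A subgradient at $\zeta_h$ gives $U\ge u+\gamma+Z$, where $Z$ is centered and $b$-sub-Gaussian. The Lipschitz property and $\mathbb E\|\bar\zeta_h-\zeta_h\|^2\le\sigma^2d/\lambda_h$ give $\mathbb EU\le u+\gamma+\sqrt d\,b$. Therefore, using Jensen's inequality for the second bound,
$$\Lambda(2T)\le-2T(u+\gamma)+2T^2b^2,\qquad \Lambda(T)\ge-T(u+\gamma+\sqrt d\,b).$$
It follows that $w\le e^{-u}\le1/(1+u)$. The conditional cost is at most $\tau+w\kappa u-(1-w)\kappa\le\tau$.

**Value.** An episode selects $\pi^0$ at some step with probability at most $\sum_hU_h$, and then loses at most $H$.

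The matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) states that a sum of independent positive semidefinite matrices of norm at most one, whose mean has least eigenvalue $\mu$, has least eigenvalue below $\mu/2$ with probability at most $de^{-\mu/8}$. Hence all $\lambda_h\ge\bar cK/4$, except with probability $dHe^{-\bar cK/16}$.

On that event, the conditional mean of $U_h$ is at most
$$\frac{e_h(\zeta_h)}\kappa+\frac{4\sigma}\kappa\sqrt{\frac d{\bar cK}}+\frac{8\sigma^2T}{\kappa^2\bar cK}.$$
Finally, $\mathbb E\,e_h(\zeta_h)\le\delta$. Summing over $h$ proves the bound. ∎

### B.2 Proof of Point 2 of Theorem 2

The states are *alive*, which is initial, and *dead*. The actions are *go* and *stop*. The pair (alive, go) has feature $(1,0)$ and reward $1$, and leads to alive. All other pairs have feature $(0,1)$ and reward $0$, and lead to dead.

Let $\mathcal Z_h=[0,1]\times\{\tau-\kappa\}$ and $\zeta_h=(\tau,\tau-\kappa)$, so that $V^*=H$. The baseline always stops. The behavior policy goes with probability $\bar c$ at step 1 and always goes afterward. Thus $\Sigma_h=\mathrm{diag}(\bar c,1-\bar c)$.

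Put $\rho=T/K$ and
$$y=\min\Big\{\frac{\rho\sigma^2}{64\bar c\kappa^2},\ \frac1{2H}\Big\},\qquad z=\Big(\tau+\frac{\kappa y}{1-y},\ \tau-\kappa\Big)\in\mathcal Z_h.$$
Safety for $z$ requires stopping with probability at least $y$ when alive. Also,
$$D_h(z)\le2\bar c\kappa^2y^2/\sigma^2\le\rho y/32.$$

Consider a policy feasible in (1), and let $x_h$ be its probability of being alive at step $h$. Suppose that $x_h\ge1/2$ and that it stops there with probability at most $y/2$. The Bernoulli divergence satisfies $\mathrm{kl}(a\|y)\ge(y-a)^2/(2y)$ for $a\le y$. This gives $\rho J_h\ge\rho y/16>D_h(z)$, a contradiction.

So at each step, either $x_h<1/2$ or $x_h-x_{h+1}\ge y/4$. Hence $1-x_{h+1}\ge\min\{1/2,hy/4\}=hy/4$, and
$$V^*-\mathsf V(\rho)\ge\sum_{h=1}^H\frac{hy}4\ge\frac{H^2y}8.$$
Point 3 of Theorem 1 completes the proof. ∎

## C Proof of Proposition 1

The optimal safe policy takes the risky action with probability $q=\tau/c$. For $z\le c$, we have $J(\pi^*,z)=0$. For $z>c$, it equals $f(z)=\mathrm{kl}(q\|\tau/z)$, and
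$$f'(z)=\frac{q(z-c)}{z(z-\tau)}\le\frac{q(z-c)}{c(c-\tau)}.$$
Thus $f(z)\le q(z-c)^2/(2c(c-\tau))$, and the ratio of the two sides tends to one as $z\downarrow c$. This gives the formula for $\rho^*$.

Now suppose that an exactly safe agent selects a probability $\hat q$ and uses it in every episode. Under cost $z\in[c,1]$, the probability that all $T$ actions are risky is
$$\mathbb E_z\hat q^{\,T}\le(\tau/z)^T.$$
Hence $\mathbb P_z(\hat q\ge x)\le(\tau/(zx))^T$.

Under cost $c$, the dataset's log-likelihood ratio against $z$, divided by $K$, converges in probability to $D(z)$. For every $\varepsilon>0$, a change of measure gives
$$\mathbb P_c(\hat q\ge x)\le e^{K(D(z)+\varepsilon)}\big(\tau/(zx)\big)^T+o(1).$$
If $x>(\tau/z)e^{D(z)/\rho}$, this tends to zero for small enough $\varepsilon$. Since $\mathrm{Val}=\mathbb E_c\hat q$, the upper bound follows. It is strictly below $V^*$ because $(\tau/z)e^{D(z)/\rho}$ equals $V^*$ at $z=c$ and has a negative derivative there. ∎
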